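# Removing the Perturbation from the Logistic Expansion of Closed Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logistic expansion approximates the normalizing constant of a closed multiclass product-form network by a fixed point and a determinant. Its known guarantee concerns a perturbed network, with $\epsilon N$ extra jobs at each queue for a fixed $\epsilon>0$, and excludes infinite servers. We correct the expansion by one closed-form factor and prove explicit two-sided error bounds. The bounds hold for every network of single-server and infinite-server nodes, every population and every $\epsilon\ge0$. When the class populations grow in proportion and the bottlenecks are nondegenerate, the relative error is $O(1/N)$ uniformly in $\epsilon\ge 0$, and hence for the unperturbed constant. Nondegeneracy holds for almost all server speeds. For arbitrary demands we also give an expansion to all orders in the smallest class population. Its coefficients are Gaussian-type integrals, and its error constants depend only on the order and on the smaller of the numbers of queues and classes.

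## 1. Introduction

Fitting a closed queueing network to state measurements requires the likelihood of many candidate models. Under product-form assumptions [6], the expensive part of each likelihood is the normalizing constant $G$. An optimizer moves freely among light load, heavy load and different sets of bottlenecks, so an approximation of $G$ needs a guarantee in all these regimes.

Casale [9] wrote $G$ as an integral over the simplex and applied Laplace's method in logistic coordinates. His asymptotic theorem gives relative error $O(1/N)$ for a perturbed constant $G^\epsilon$, in which each queue holds $\epsilon N$ additional self-looping jobs. It requires a fixed $\epsilon>0$ and no infinite servers, for which a heuristic formula is proposed instead. In applications the expansion is used with $\epsilon$ essentially zero, where the theorem does not apply.

We remove both restrictions. For networks with $K$ single-server queues, $R$ classes and any number of infinite servers, we prove the following.

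- A corrected logistic expansion satisfies computable two-sided error bounds for all demands, all populations and all $\epsilon\ge0$ (Theorem 4). This contains the theorem of [9], makes it uniform in the demands, and proves the infinite-server heuristic for fixed $\epsilon>0$ (Corollary 5).
- Under proportional growth with nondegenerate bottlenecks, the corrected expansion has relative error $O(1/N)$ for $G$ itself. The uncorrected one is too small by the limiting factor $\sqrt{2\pi}/e$ per non-bottleneck queue (Theorem 6).
- Without any nondegeneracy, replacing the determinant by Gaussian-type integrals gives an expansion to all orders as the smallest class population grows. It is uniform in the demands and in $\epsilon\ge0$ (Theorem 7).

Section 2 gives the model and earlier work. Section 3 derives two exact representations, from which Section 4 obtains the approximations. Section 5 examines tightness and Section 6 concludes. Two technical lemmas are proved in the Appendix.

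## 2. Background

### 2.1 Notation

Class $r$ has $N_r\ge1$ jobs, demand $\theta_{kr}\ge0$ at single-server node $k$, and total demand $\sigma_r\ge0$ at the infinite servers. We assume $\sigma_r+\sum_k\theta_{kr}>0$ and write $\theta_r=(\theta_{1r},\dots,\theta_{Kr})^T$. Throughout,
$$N=\sum_rN_r,\qquad n=\min_rN_r,\qquad m=\min(K,R),\qquad a=1+\epsilon N\ge1 .$$
By the McKenna–Mitra integral [14], the perturbed constant of [9] is
$$G^\epsilon=\frac1{\Gamma(a)^K\prod_rN_r!}\int_{\mathbb R_+^K}\prod_ky_k^{a-1}e^{-y_k}\prod_r(\sigma_r+\theta_r\cdot y)^{N_r}\,dy, \tag{1}$$
and $G=G^0$. We use $\psi(x)=x-\log(1+x)$ and the Stirling remainder
$$\mu(x)=\log\Gamma(x)-(x-\tfrac12)\log x+x-\tfrac12\log2\pi .$$
The function $\mu$ is decreasing on $(0,\infty)$, satisfies $0<\mu(x)<1/(12x)$, and has $e^{\mu(1)}=e/\sqrt{2\pi}$.

### 2.2 Asymptotic methods: state of the art

#### 2.2.1 The logistic expansion

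The function
$$F(y)=\sum_k(a\log y_k-y_k)+\sum_rN_r\log(\sigma_r+\theta_r\cdot y)$$
is strictly concave on $(0,\infty)^K$ and tends to $-\infty$ at the boundary and at infinity. Its maximizer $\hat y$ is therefore the unique positive solution of
$$\hat y_k=a+\sum_rN_rp_{kr},\qquad p_{kr}=\frac{\theta_{kr}\hat y_k}{\sigma_r+\theta_r\cdot\hat y}. \tag{2}$$
Put $p_r=(p_{1r},\dots,p_{Kr})^T$, $Q=\sum_rN_rp_rp_r^T$ and $H=aI+Q$. In the coordinates $\log y_k$, the Hessian of $-F$ at $\hat y$ is $H$, and the Laplace approximation of (1) is
$$L=\frac{e^{F(\hat y)}}{\Gamma(a)^K\prod_rN_r!}\sqrt{\frac{(2\pi)^K}{\det H}}. \tag{3}$$

The coordinates of [9] are $\log\sum_ky_k$ and $\log(y_k/y_K)$, which differ from ours by a map with unit Jacobian. Hence $L$ is the infinite-server heuristic of [9, §4.4.1]. When $\sigma=0$, the formula of [9, §4.2] integrates $\sum_k y_k$ exactly and equals $Le^{\mu(N+Ka)}=L(1+O(1/N))$.

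#### 2.2.2 Expansions for a given regime

McKenna and Mitra [14] expand $G$ to all orders in normal usage. Wang and Ross [17] obtain truncated Gaussian limits in critical usage. Bottlenecks under proportional growth are studied in [1, 7].

Baryshnikov, Melczer and Pemantle [5] treat generating functions with linear denominators, which include that of $G$. For a fixed generating function they handle generic population directions and transitions across ordinary boundary directions, with no complete treatment of the remaining directions. Lee [13] finds the leading term of Dirichlet integrals whose maximizer is unique, nondegenerate and strictly complementary, possibly on the boundary.

Thus the leading term for a fixed nondegenerate model is accessible once its bottlenecks are identified. Our formulas do not require this identification, and the constants in Theorems 4 and 7 are independent of the demands.

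#### 2.2.3 Determinant formulas for volumes

Barvinok and Hartigan [3] approximate the volume of a polytope by a determinant at its analytic center. Barvinok and Rudelson [4] show that the error is at most exponential in the number of equations. This is the closest precedent for our worst-case bound, and we share with it Ball's use of the Brascamp–Lieb inequality [2]. We need in addition bounds whose gap tends to zero.

Rescaling a saddle-point formula by a Stirling factor is an old device, going back to the gamma example in [10]. Our contribution to it is the choice of exponent and the error analysis.

### 2.3 Motivating example

Take one class with $N=100$, two queues with demands $1$ and $1/2$, and $\sigma=\epsilon=0$. Then $G=2-2^{-100}$, whereas $L\approx1.842$. This error of about 8% persists as $N\to\infty$. The corrected formula (9) below uses the same fixed point and matrix and gives $1.9996$.

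## 3. Exact results

### 3.1 Centered integral form

Let $i$ range over the disjoint union of the queues $k$ and the classes $r$. Put $u_k=e_k$ (the $k$th unit vector), $u_r=p_r$, and
$$z_i(t)=1+u_i\cdot t,\qquad t\in\Omega=(-1,\infty)^K .$$
Since $p_{kr}\ge0$ and $\sum_kp_{kr}\le1$, we have $|u_i|\le1$. On $\Omega$ we also have $z_i>0$ and $z_r\ge p_{kr}z_k$.

**Proposition 1.** *We have $G^\epsilon=e^{F(\hat y)}J\big/\big(\Gamma(a)^K\prod_rN_r!\big)$, where*
$$J=\int_\Omega\prod_kz_k^{a-1}e^{-a(z_k-1)}\prod_rz_r^{N_r}e^{-N_r(z_r-1)}\,dt. \tag{4}$$

*Proof.* Substitute $y_k=\hat y_kz_k$ in (1). Then $\sigma_r+\theta_r\cdot y=(\sigma_r+\theta_r\cdot\hat y)z_r$, and (2) gives $\hat y\cdot t=a\sum_k(z_k-1)+\sum_rN_r(z_r-1)$. ∎

### 3.2 Dual form

The next representation turns an upper bound on an $R$-dimensional integral into a lower bound on $J$. It uses the parametrization of primal–dual pairs by their coordinatewise products, familiar from interior-point methods [15]. The weights are random, as in the weighted likelihood bootstrap [16].

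Put $\alpha_k=a$ and $\alpha_r=N_r+1$. Define $v_k=-(p_{k1},\dots,p_{kR})^T$ and $v_r=e_r$ in $\mathbb R^R$, so that $\sum_iu_iv_i^T=0$. For $\lambda\in(0,\infty)^K$ and $\xi\in\mathbb R^R$, let $w_k=\lambda_k+v_k\cdot\xi$ and $w_r=\xi_r$. This parametrizes all solutions of $\sum_iw_iu_i=\lambda$. Let $D_\lambda=\{\xi: w_i>0\text{ for all }i\}$ and
$$\rho(t)=\int_{D_\lambda}\prod_iw_i^{\alpha_i}e^{-w_i}\,\det\Big(\sum_i\frac{z_i(t)}{w_i}v_iv_i^T\Big)\,d\xi . \tag{5}$$

**Proposition 2.** *There exist $\lambda\in(0,\infty)^K$ and an integrable random vector $T\in\Omega$ such that $\mathbb ET=0$ and*
$$J=\prod_i\Gamma(\alpha_i)\;\mathbb E\Big[\frac{e^{(\lambda-\hat y)\cdot T}}{\rho(T)}\Big]. \tag{6}$$

*Proof.* Fix $\lambda$. For $W\in(0,\infty)^{K+R}$, the function $\Phi(t)=\sum_iW_i\log z_i(t)-\lambda\cdot t$ is strictly concave on $\Omega$ and tends to $-\infty$ at the boundary and at infinity. Its maximizer $T$ is the unique solution of $\sum_i(W_i/z_i)u_i=\lambda$. Therefore
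$$(t,\xi)\mapsto W=(z_i(t)w_i(\xi))_i$$
is a bijection from $\Omega\times D_\lambda$ onto $(0,\infty)^{K+R}$.

The Jacobian matrix has rows $(w_iu_i^T,\ z_iv_i^T)$. Taking the Schur complement of its block $\operatorname{diag}(w_k)$ gives the determinant
$$\prod_iw_i\,\det\Big(\sum_i\frac{z_i}{w_i}v_iv_i^T\Big)>0 .$$
Also $\sum_iW_i=\sum_iw_i+\lambda\cdot t$. If the $W_i$ are independent gamma variables with shapes $\alpha_i$ and unit rate, then $T$ has density
$$e^{-\lambda\cdot t}\rho(t)\prod_i\frac{z_i^{\alpha_i-1}}{\Gamma(\alpha_i)} .$$
The integrand of (4) is $e^{-\hat y\cdot t}\prod_iz_i^{\alpha_i-1}$, so (6) holds for every $\lambda$.

It remains to center $T$. Stationarity gives
$$\lambda_kz_k(T)=W_k+\sum_rW_r\frac{p_{kr}z_k(T)}{z_r(T)}\le\sum_iW_i .$$
By this bound and dominated convergence, $\Theta(\lambda)=\mathbb E\max_t\Phi(t)$ is finite and differentiable, with $\nabla\Theta=-\mathbb ET$. Evaluating $\Phi$ at $-e_k/2$ and at $e_k/\lambda_k$ gives, for each $k$,
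$$\Theta(\lambda)\ge\frac{\lambda_k}2-\log2\sum_i\alpha_i,\qquad\Theta(\lambda)\ge a\log(1+1/\lambda_k)-1 .$$
Thus $\Theta$ attains its minimum in the open orthant, and there $\mathbb ET=0$. ∎

## 4. Asymptotic expansion

### 4.1 Preliminaries

The correction and its error bound use the quantities
$$c_k=a(H^{-1})_{kk},\qquad\kappa=\sum_kc_k,\qquad\chi=\sum_kc_k(1-c_k),\qquad\Lambda=\sum_rp_r^TH^{-1}p_r .$$
Since $H\succeq aI$, we have $0<c_k\le1$. Moreover,
$$\sum_k(1-c_k)=\sum_rN_r\,p_r^TH^{-1}p_r=\operatorname{tr}(H^{-1}Q)\le\operatorname{rank}Q\le m, \tag{7}$$
so $\chi\le m$ and $\Lambda\le m/n$. In large nondegenerate models with $\epsilon=0$, the number $c_k$ will be near $0$ at a bottleneck and near $1$ elsewhere. Thus $\kappa$ is a smooth count of the non-bottleneck queues.

Both sides of our bound rest on one inequality, proved in Appendix A.

**Lemma 3.** *Let $x_i(\xi)$ be finitely many affine functions on $\mathbb R^d$ with gradients $h_i$. Let $\omega_i>0$ be such that $M=\sum_i\omega_ih_ih_i^T$ is positive definite, and put $\ell_i=\omega_ih_i^TM^{-1}h_i\in[0,1]$. Let $\delta_i>-1$, and let $S$ be a set of indices on which $\omega_i\ge1$. Then*
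$$\begin{aligned}
\log\int_{\{\text{all }x_i>0\}}&\prod_ix_i^{\omega_i-1_S(i)}e^{-\omega_i(1+\delta_i)(x_i-1)}\,d\xi\ \le\ \frac12\log\frac{(2\pi)^d}{\det M}+\sum_i\ell_i\mu(\omega_i)\\
&+\sum_{i\in S}\frac{1-\ell_i}{\omega_i}+\sum_i\Big[\omega_i\psi(\delta_i)+(1_S(i)-\ell_i)\log(1+\delta_i)\Big].
\end{aligned} \tag{8}$$

### 4.2 Laplace's method with a correction

Define the corrected logistic expansion by
$$\widetilde G=L\,e^{\mu(a)\kappa}. \tag{9}$$
For $\epsilon=0$ this is $\widetilde G=L\,(e/\sqrt{2\pi})^{\operatorname{tr}H^{-1}}$.

**Theorem 4.** *For every network of Section 2.1 and every $\epsilon\ge0$,*
$$-\frac{2\chi}a-5\Lambda\ \le\ \log\frac{G^\epsilon}{\widetilde G}\ \le\ \frac ma\min\{1,16m\chi\}+2\Lambda . \tag{10}$$
*In particular,*
$$\Big|\log\frac{G^\epsilon}{\widetilde G}\Big|\le\min(K,R)\Big(\frac2{1+\epsilon N}+\frac5{\min_rN_r}\Big).$$

Both ends of (10) are computed from (2) and $H^{-1}$. Since $0<\mu(a)\kappa\le K/(12a)$, we obtain at once a stronger form of the theorem of [9].

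**Corollary 5.** *Fix $K$, $R$, $\epsilon>0$ and the ratios $N_r/N>0$. Then $G^\epsilon=L(1+O(1/N))$, uniformly in $\theta$ and $\sigma$.*

To reach $\epsilon=0$ we need $\chi$ to be small. Consider a sequence of models with fixed $K$, $R$ and $\theta$, in which $N\to\infty$ and
$$N_r/N\to\beta_r>0,\qquad\sigma_r/N\to s_r\in[0,\infty),\qquad s_r+\sum_k\theta_{kr}>0. \tag{11}$$
This allows both fixed think times and think times of order $N$. Let $\mathcal F$ be the set of maximizers over $x\ge0$ of
$$f(x)=\sum_r\beta_r\log(s_r+\theta_r\cdot x)-\sum_kx_k .$$
By strict concavity of the logarithm, $b_r=s_r+\theta_r\cdot x$ is the same at every $x\in\mathcal F$. The limiting utilizations $U_k=\sum_r\beta_r\theta_{kr}/b_r$ satisfy $U_k\le1$, and $x_k(1-U_k)=0$ on $\mathcal F$.

The *bottleneck set* is $\mathcal B=\{k:U_k=1\}$, which may be empty. We call the sequence *nondegenerate* if two conditions hold:

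1. The rows of $\theta$ indexed by $\mathcal B$ are linearly independent, so that $\mathcal F$ is a single point $x^*$.
2. $x_k^*>0$ for every $k\in\mathcal B$.

**Theorem 6.** *For a nondegenerate sequence satisfying (11),*
$$\sup_{\epsilon\ge0}\Big|\frac{G^\epsilon}{\widetilde G}-1\Big|=O(1/N),$$
*whereas at $\epsilon=0$ we have $L/G\to(\sqrt{2\pi}/e)^{K-|\mathcal B|}$. For any $\theta,\beta,s$ as in (11), the demands $\theta_{kr}/\nu_k$ give a nondegenerate sequence for Lebesgue-almost every vector of server speeds $\nu\in(0,\infty)^K$.*

Here the implied constant depends on the sequence of models.

### 4.3 Proof of Theorem 4

By Proposition 1, the quantity to be bounded is
$$\mathcal E=\log\frac{G^\epsilon}{\widetilde G}=\log J-\frac12\log\frac{(2\pi)^K}{\det H}-\mu(a)\kappa .$$

#### 4.3.1 General upper bound

Apply Lemma 3 to (4) with $x_i=z_i$, $\omega_k=a$, $\omega_r=N_r$, $\delta_i=0$ and $S$ the set of queues. Then $M=H$, $\ell_k=c_k$ and $\sum_r\ell_r/N_r=\Lambda$. By (7),
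$$\mathcal E\le\frac ma+\frac\Lambda{12}. \tag{12}$$

#### 4.3.2 Upper bound when $16m\chi\le1$

Let $A=\{k:c_k<1/2\}$, and put
$$\chi_0=\sum_{k\in A}c_k,\qquad\chi_1=\sum_{k\notin A}(1-c_k),\qquad\gamma=\frac{8\chi_0}{7a}.$$
Then $\chi_0+\chi_1\le2\chi\le1/(8m)$. By (7), $|A|\le m+\chi_0$, and hence $|A|\le m$.

Lower the weights on $A$ to $\omega_k=a-1$, keep the other weights, and let $S$ be the set of queues outside $A$. Now $M=H-\sum_{k\in A}e_ke_k^T$. The positive semidefinite matrix $H^{-1/2}(H-M)H^{-1/2}$ has trace $\chi_0/a\le1/8$. It follows that
$$\tfrac78H\preceq M\preceq H,\qquad\log\frac{\det H}{\det M}\le\gamma,\qquad\sum_{k\in A}(M^{-1})_{kk}\le\gamma . \tag{13}$$

Set $g=M^{-1}1_A$ and $\delta_i=u_i\cdot g$. Then
$$\sum_i\omega_i\delta_i^2=g^TMg=1_A^TM^{-1}1_A\le m\gamma\le\tfrac17 .$$
As $M\succeq\frac78I$, we get $|\delta_i|\le|g|\le1/2$. Furthermore,
$$\sum_i\omega_i\delta_i(z_i-1)=g^TMt=\sum_{k\in A}t_k,$$
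so the integrand of (8) equals that of (4). If $a=1$, the indices in $A$ have weight zero. We omit them in that case, which only enlarges the domain of integration.

For $|\delta|\le1/2$ we have $\psi(\delta)\le\delta^2$ and $-2|\delta|\le\log(1+\delta)\le|\delta|$. An index $i\notin S$ therefore contributes to the sums in (8) at most
$$\frac{\ell_i}{12\omega_i}+\omega_i\delta_i^2+2\ell_i|\delta_i|\le\frac{13}{12}\frac{\ell_i}{\omega_i}+2\omega_i\delta_i^2 .$$
By (13), $\sum_{i\notin S}\ell_i/\omega_i\le\gamma+\frac87\Lambda$. An index $k\in S$ has $\ell_k\ge c_k$ and contributes at most
$$\ell_k\mu(a)+\frac{5(1-\ell_k)}{4a}+2a\delta_k^2\le c_k\mu(a)+\frac{5(1-c_k)}{4a}+2a\delta_k^2 .$$
Adding these estimates gives
$$\mathcal E\le\frac\gamma2+2m\gamma+\frac{13}{12}\Big(\gamma+\frac87\Lambda\Big)+\frac{5\chi_1}{4a}\le\frac{10m\chi}a+2\Lambda .$$
Together with (12), this proves the upper bound in (10).

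#### 4.3.3 Lower bound

Take $\lambda$ and $T$ from Proposition 2, and define
$$H^+=\sum_i\alpha_iu_iu_i^T=H+\sum_rp_rp_r^T,\qquad c_i^+=\alpha_iu_i^T(H^+)^{-1}u_i .$$
We apply Lemma 3 in dimension $R$ with $x_i=w_i/\alpha_i$, $\omega_i=\alpha_i$ and $\delta_i=0$. Thus $M=\sum_iv_iv_i^T/\alpha_i$.

The matrices with rows $\sqrt{\alpha_i}\,u_i^T$ and $v_i^T/\sqrt{\alpha_i}$ have orthogonal column spaces, of dimensions $K$ and $R$. The two orthogonal projections sum to the identity, so $\ell_i=1-c_i^+$. Sylvester's determinant identity gives $\det M=\det H^+/\prod_i\alpha_i$.

Expand the determinant in (5) by the Cauchy–Binet formula:
$$\det\Big(\sum_i\frac{z_i}{w_i}v_iv_i^T\Big)=\sum_{|S|=R}\big(\det[v_i]_{i\in S}\big)^2\prod_{i\in S}\frac{z_i}{\alpha_ix_i}.$$
Apply (8) to each term and recombine the sum by the same formula. This yields
$$\rho(t)\le\prod_i\Big[(\alpha_i/e)^{\alpha_i}e^{\ell_i\mu(\alpha_i)}\Big]\sqrt{\frac{(2\pi)^R}{\det M}}\;\det\Big(\sum_iz_i\,e^{c_i^+/\alpha_i}\frac{v_iv_i^T}{\alpha_i}\Big).$$
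By concavity of $\log\det$, the logarithm of the last determinant is at most
$$\log\det M+\sum_i\ell_i\big(z_i(t)e^{c_i^+/\alpha_i}-1\big).$$
This is affine in $t$. Insert it in (6) and use Jensen's inequality with $\mathbb ET=0$. The definition of $\mu$ and the bound $e^x-1\le2x$ on $[0,1]$ then give
$$\log J\ge\frac12\log\frac{(2\pi)^K}{\det H^+}+\sum_ic_i^+\mu(\alpha_i)-2\sum_i\frac{c_i^+(1-c_i^+)}{\alpha_i}. \tag{14}$$

It remains to replace $H^+$ by $H$. We have $\log\det H^+\le\log\det H+\Lambda$ and $\sum_rc_r^+/\alpha_r\le\Lambda$. Also $c_k^+\le c_k$, and because $aI\preceq H$,
$$\sum_k(c_k-c_k^+)\le\operatorname{tr}\big[H(H^{-1}-(H^+)^{-1})\big]=\sum_rp_r^T(H^+)^{-1}p_r\le\Lambda .$$
Since $c(1-c)$ is 1-Lipschitz on $[0,1]$, (14) implies
$$\mathcal E\ge-\frac\Lambda2-\frac\Lambda{12}-\frac{2(\chi+\Lambda)}a-2\Lambda\ge-\frac{2\chi}a-5\Lambda .$$
The second assertion of the theorem follows from $\chi\le m$ and $\Lambda\le m/n$. ∎

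### 4.4 Proof of Theorem 6

We have $\Lambda\le m/n=O(1/N)$. By (10), the first assertion follows if $N\chi/a$ is bounded uniformly in $a\ge1$. Since $\chi\le m$, any sequence with $N\chi/a\to\infty$ has $a/N\to0$. It therefore suffices to prove $\chi=O(a/N)$ along sequences with $a/N\to0$.

*The stationary point.* Summing (2) shows that $\hat y/N$ is bounded. Write (2) as
$$\hat y_k\Big(1-\sum_r\frac{N_r\theta_{kr}}{\sigma_r+\theta_r\cdot\hat y}\Big)=a. \tag{15}$$
The bracket is positive, so $\sigma_r+\theta_r\cdot\hat y\ge\max(\sigma_r,N_r\max_k\theta_{kr})$, which is of order $N$. We may therefore pass to the limit in (15). Every limit point of $\hat y/N$ satisfies the Karush–Kuhn–Tucker conditions for the concave function $f$, and so $\hat y/N\to x^*$.

*Non-bottleneck queues.* For $k\notin\mathcal B$, the bracket in (15) tends to $1-U_k>0$. Hence $\hat y_k=O(a)$ and $p_{kr}=O(a/N)$. From $(H^{-1})_{kk}\ge1/H_{kk}$ we get $1-c_k\le Q_{kk}/a=O(a/N)$.

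*Bottleneck queues.* The matrix $(p_{jr})_{j\in\mathcal B,r}$ converges to $(\theta_{jr}x_j^*/b_r)_{j\in\mathcal B,r}$, which has full row rank. For $k\in\mathcal B$ and large $N$, we can thus write $e_k=g+\sum_rh_rp_r$ with bounded scalars $h_r$ and with $g$ supported outside $\mathcal B$. The previous step gives $|g|=O(a/N)$. By Cauchy–Schwarz,
$$t_k^2\le\Big(\frac{|g|^2}a+\sum_r\frac{h_r^2}{N_r}\Big)\,t^THt\qquad\text{for all }t\in\mathbb R^K .$$
Hence $(H^{-1})_{kk}=O(1/N)$ and $c_k=O(a/N)$.

These estimates prove $\chi=O(a/N)$. For $a=1$ they also give $\kappa\to K-|\mathcal B|$, from which the limit of $L/G$ follows.

*Almost all speeds.* For the demands $\theta_{kr}/\nu_k$, take a maximizer $x$ and put $x'_k=x_k/\nu_k$. Then $x'$ vanishes outside $\mathcal B$, and
$$\nu_k=\sum_r\theta_{kr}\frac{\beta_r}{s_r+\theta_r\cdot x'}\qquad(k\in\mathcal B).$$
If condition 1 fails, $(\nu_k)_{k\in\mathcal B}$ lies in a fixed proper subspace. If $x_j=0$ for some $j\in\mathcal B$, it lies in the image of a smooth map of $|\mathcal B|-1$ variables. Both sets are null, and there are finitely many choices of $\mathcal B$ and $j$. ∎

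### 4.5 Extensions to degenerate models

#### 4.5.1 A uniform expansion to all orders

Identical bottlenecks and critically loaded queues violate nondegeneracy. To cover them, we keep the queue factors in (4) exact and expand only the class factors. Put $\tau_r=p_r\cdot t$, and define polynomials $\Pi_j(t)$ by
$$\exp\Big(\sum_{j\ge1}\frac{(-1)^{j+1}\zeta^j}{j+2}\sum_rN_r\tau_r^{j+2}\Big)=\sum_{j\ge0}\Pi_j(t)\zeta^j . \tag{16}$$
Thus $\Pi_0=1$ and $\Pi_1=\frac13\sum_rN_r\tau_r^3$. Let
$$d\pi=\prod_kz_k^{a-1}e^{-at_k}\,dt,\qquad J_j=\int_\Omega\Pi_j(t)\,e^{-t^TQt/2}\,d\pi .$$

**Theorem 7.** *Let $C=80^3$. For every network of Section 2.1, every $\epsilon\ge0$ and every integer $q\ge1$ with $n\ge C(m+q)^3$,*
$$\Big|\frac{J_0+\dots+J_{q-1}}J-1\Big|\le\Big(\frac{C(m+q)^3}n\Big)^{q/2}.$$

By Proposition 1, this is a relative error bound for $G^\epsilon$. The demands may depend on the populations in any way, and for fixed $R$ so may the number of queues. We have not optimized $C$.

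The leading coefficient is an integral of dimension at most $m$. Indeed, if $g$ is a centered Gaussian vector with covariance $Q$, then $e^{-t^TQt/2}=\mathbb Ee^{\mathrm ig\cdot t}$, so
$$J_0=\Gamma(a)^K\,\mathbb E\prod_ke^{a-\mathrm ig_k}(a-\mathrm ig_k)^{-a}.$$

*Proof of Theorem 7.* Put $V_0=\frac12\sum_rN_r\tau_r^2$ and $V_1=\sum_rN_r\psi(\tau_r)$. Then $d\mathbb P_0=e^{-V_0}d\pi/J_0$ and $d\mathbb P_1=e^{-V_1}d\pi/J$ are probability measures.

The normalization of $\pi$ is log-concave with mean zero. By Prékopa's theorem, so is its projection on the span of the $p_r$, which has dimension at most $m$. The functions $V_0$ and $V_1$ are convex and nonnegative, vanish at $0$, and depend only on this projection. Lemma 9 in Appendix B therefore gives
$$\mathbb E_\iota\max(1,V_\iota)^{3q/2}\le(3(m+q))^{3q/2},\qquad\iota=0,1. \tag{17}$$

Let $h=\max(1,\sqrt{2V_0})$ and $\eta=2h^3/\sqrt n$. Then $|\tau_r|\le h/\sqrt n$ and
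$$\Big|\sum_rN_r\tau_r^{j+2}\Big|\le h^2(h/\sqrt n)^j .$$
For complex $|\zeta|\le1/\eta$, the exponent in (16) thus has modulus at most $1/3$. Cauchy's estimate gives $|\Pi_j|\le\frac32\eta^j$.

If $\eta\le1/2$, the series (16) at $\zeta=1$ sums to $e^{V_0-V_1}$, and its tail from $j=q$ is at most $3\eta^q$ in modulus. If $\eta>1/2$, then $\sum_{j<q}|\Pi_j|\le3(2\eta)^q$. Integrating both cases,
$$\Big|J-\sum_{j<q}J_j\Big|\le3J_0\,\mathbb E_0(2\eta)^q+J\,\mathbb P_1(\eta>\tfrac12). \tag{18}$$

Put $\Delta_q=(20(m+q))^{3/2}/\sqrt n\le1/8$. By (17),
$$\mathbb E_0(2\eta)^q\le(16/n)^{q/2}(6(m+q))^{3q/2}\le\Delta_q^q .$$
On $\{\eta>1/2\}$ we have $h>h_*=(n/16)^{1/6}\ge1$, so $h^2=2V_0$. Since $\psi(\tau)\ge\tau^2/(2+2|\tau|)$ and $h_*/\sqrt n\le1/4$,
$$V_1\ge\frac{h^2}{2(1+h/\sqrt n)}\ge\tfrac25h_*^2$$
on this event. Markov's inequality and (17) give
$$\mathbb P_1(\eta>\tfrac12)\le(16/n)^{q/2}(7.5(m+q))^{3q/2}\le\Delta_q^q .$$

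The right side of (18) is therefore at most $\Delta_q^q(3J_0+J)$. The case $q=1$ shows that $J_0\le2J$. Hence the relative error is at most $7\Delta_q^q\le(8\Delta_q)^q$, as claimed. ∎

#### 4.5.2 The leading term along any ray

For fixed demands, a direct argument identifies the leading term of $G$ in every degenerate case. The maximizers of $f$ form the polytope
$$\mathcal F=\{x\ge0:\ x_k=0\text{ for }k\notin\mathcal B,\ \ s_r+\theta_r\cdot x=b_r\text{ for all }r\}.$$
Let $D$ be its dimension and $f^*$ the maximum of $f$. Let $\mathcal W\subseteq\mathbb R^{\mathcal B}$ be the orthogonal complement of the directions of $\mathcal F$. Let $\mathcal C$ be the cone of $w\in\mathcal W$ with $w_k\ge0$ for each $k\in\mathcal B$ such that $x_k$ vanishes on all of $\mathcal F$. Zero-dimensional volume is taken to be $1$.

**Proposition 8.** *Assume (11) with $N_r=\beta_rN$ and $\sigma_r=s_rN$ exactly. Then*
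$$G\sim\frac{N^{N+(|\mathcal B|+D)/2}e^{Nf^*}}{\prod_rN_r!}\,\frac{\operatorname{vol}_D\mathcal F}{\prod_{k\notin\mathcal B}(1-U_k)}\int_{\mathcal C}\exp\Big(-\sum_r\frac{\beta_r(\theta_r\cdot w)^2}{2b_r^2}\Big)dw .$$

*Proof.* By (1), $G\prod_rN_r!=N^{N+K}\int_{x\ge0}e^{Nf(x)}dx$. The optimality conditions give
$$f^*-f(x)=\sum_k(1-U_k)x_k+\sum_r\beta_r\,\psi\Big(\frac{s_r+\theta_r\cdot x}{b_r}-1\Big). \tag{19}$$
Write $x=x_0+w/\sqrt N+y/N$, with $x_0$ in the affine hull of $\mathcal F$, $w\in\mathcal W$, and $y\ge0$ supported outside $\mathcal B$. The Jacobian is $N^{(|\mathcal B|+D)/2-K}$.

If $x_0\notin\mathcal F$, the constraint $x\ge0$ fails for large $N$. If $x_0$ is in the relative interior of $\mathcal F$, it eventually reduces to $w\in\mathcal C$. This cone has nonempty interior in $\mathcal W$, because the constrained unit vectors $e_k$ lie in $\mathcal W$. By (19),
$$N(f^*-f(x))\to\sum_k(1-U_k)y_k+\sum_r\frac{\beta_r(\theta_r\cdot w)^2}{2b_r^2}.$$

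Hoffman's bound [12] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Put $\phi(x)=\min(x,x^2)$. Applying the bound to $\mathcal F$ and using (19), we find $c>0$ such that
$$N(f^*-f(x))\ge c\,\big[\phi(\operatorname{dist}(x_0,\mathcal F))+\phi(|w|)+|y|\big]$$
for all $x\ge0$ and $N\ge1$. Dominated convergence completes the proof. ∎

## 5. Tightness

Both examples have $\epsilon=0$ and $\sigma=0$.

*Nondegeneracy cannot be dropped from Theorem 6.* Take one class and $K\ge2$ queues with unit demands. Then $G=\binom{N+K-1}{N}$, $\hat y_k=\det H=(N+K)/K$ and $\kappa\to K-1$. Substitution in (3) gives
$$\log(G/L)=K\mu(1)-\mu(K)+\mu(N+K).$$
Hence $\log(G/\widetilde G)\to\mu(1)-\mu(K)>0$.

*The term $m/a$ in (10) has the best possible coefficient.* Take $K=R+1$, $N_r=n$ and $p_r=(be_r+e_K)/(1+b)$, where $0<b<1$. These vectors are realized in (2) by $\hat y_k=1+n\sum_rp_{kr}$ and $\theta_{kr}=p_{kr}/\hat y_k$.

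In (4), change variables to $(\tau_1,\dots,\tau_R,t_K)$. As $n\to\infty$, each factor $\sqrt{n/2\pi}\,e^{-n\psi(\tau_r)}$ converges weakly to a unit mass at zero. The integral over $t_K$ is bounded and continuous in $\tau$. Therefore
$$J\sim\Big(\frac{2\pi}n\Big)^{R/2}\Big(\frac{1+b}b\Big)^R\int_{-1}^be^{(R/b-1)x}dx,\qquad\det H\sim n^R\Big(\frac b{1+b}\Big)^{2R}\Big(1+\frac R{b^2}\Big).$$
Also $\kappa\to1$ and $\Lambda\to0$. Letting $n\to\infty$ and then $b\to0$ gives
$$\log(G/\widetilde G)\to R-1-\tfrac12\log R .$$
Since $m=R$ is arbitrary, the term $m/a$ cannot be multiplied by any constant less than one.

## 6. Conclusion

One factor computed from the inverse Hessian gives the logistic expansion explicit error bounds for the unperturbed normalizing constant, with or without infinite servers. For nondegenerate models under proportional growth, the relative error is $O(1/N)$. Degenerate models are covered to all orders, at the price of integral coefficients. Load-dependent and multi-server nodes are not treated here, and the effect of the correction on demand estimation remains to be measured.

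## Appendix A. Proof of Lemma 3

We use the geometric Brascamp–Lieb inequality [2, 8]. If unit vectors $\hat h_i\in\mathbb R^d$ and numbers $\ell_i>0$ satisfy $\sum_i\ell_i\hat h_i\hat h_i^T=I$, then for nonnegative integrable $g_i$,
$$\int_{\mathbb R^d}\prod_ig_i(\hat h_i\cdot x)^{\ell_i}dx\le\prod_i\Big(\int_{\mathbb R}g_i\Big)^{\ell_i}.$$

Let $f_i$ be the $i$th factor in the integrand of (8), as a function of $x_i$, extended by zero to $x_i\le0$. Substitute $x=M^{1/2}\xi$ and take $\hat h_i=\sqrt{\omega_i/\ell_i}\,M^{-1/2}h_i$. Since $\sum_i\ell_i=d$, the left side of (8) is at most
$$\frac12\log\frac{(2\pi)^d}{\det M}+\sum_iB_i,\qquad B_i=\ell_i\log\Big(\sqrt{\frac{\omega_i}{2\pi\ell_i}}\int_0^\infty f_i^{1/\ell_i}\Big).$$
If $\ell_i=0$, the factor is constant and we take $B_i=\log\sup f_i$. This is the limit of the displayed expression as $\ell_i\downarrow0$, so it suffices to bound $B_i$ for $0<\ell_i\le1$.

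Drop the index and put $b=\omega-1_S$. The substitution $x\mapsto x/(1+\delta)$ shows that $B$ equals its value at $\delta=0$ plus
$$\omega\delta-(b+\ell)\log(1+\delta)=\omega\psi(\delta)+(1_S-\ell)\log(1+\delta).$$
We may therefore assume $\delta=0$. For $\alpha>0$,
$$\int_0^\infty x^\alpha e^{-\alpha(x-1)}dx=\int_0^\infty x^{\alpha-1}e^{-\alpha(x-1)}dx=\sqrt{2\pi/\alpha}\;e^{\mu(\alpha)}. \tag{20}$$
If $b=\omega$, this gives $B=\ell\mu(\omega/\ell)\le\ell\mu(\omega)$.

If $b=\omega-1$, put $B_*=\log\sup f=1+b\log(b/\omega)$, with $0\log0=0$. The bound $\log x\le x-1$ gives $B_*\le1/\omega$. For $b>0$ rescale $x$ by $b/\omega$ and use (20), and for $b=0$ integrate directly. In both cases $B=B_*+\ell\,\Xi(\ell)$, where
$$\Xi(\ell)=\begin{cases}\frac12\log(b/\omega)+\mu(b/\ell),&b>0,\\[2pt] \frac12\log(\ell/2\pi),&b=0.\end{cases}$$
The function $\Xi$ is increasing, and (20) gives $B_*+\Xi(1)=\mu(\omega)$. Hence
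$$B\le(1-\ell)B_*+\ell\mu(\omega)\le\frac{1-\ell}\omega+\ell\mu(\omega).\qquad∎$$

## Appendix B. A moment bound

**Lemma 9.** *Let $\varphi$ be a log-concave probability density with mean zero on $\mathbb R^d$, where $d\le m$ and $m\ge1$. Let $V:\mathbb R^d\to[0,\infty]$ be convex with $V(0)=0$ and $\int e^{-V}\varphi>0$. Under the probability measure proportional to $e^{-V}\varphi$,*
$$\|\max(1,V)\|_p\le2.4m+2p\qquad(p\ge1).$$

*Proof.* The case $d=0$ is trivial. Otherwise, Fradelizi's inequality [11] states that $\sup\varphi\le e^d\varphi(0)$ for such densities. Therefore
$$\varphi(x)\ge\sqrt{\varphi(0)\varphi(2x)}\ge e^{-d/2}\varphi(2x).$$
Convexity gives $V(2x)\ge2V(x)$, so
$$\int e^{-V/2}\varphi=2^d\int e^{-V(2x)/2}\varphi(2x)\,dx\le(2\sqrt e)^d\int e^{-V}\varphi .$$
Thus $\mathbb Ee^{V/2}\le e^{1.2m}$. By Markov's inequality, $(V/2-1.2m)_+$ is stochastically dominated by a unit exponential variable, whose $L^p$ norm is $\Gamma(p+1)^{1/p}\le p$. The claim follows from $\max(1,V)\le2.4m+2(V/2-1.2m)_+$. ∎
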